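# On the Verification of Solutions to the Average Cost HJB for Controlled Diffusions with Near-Monotone Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of the average cost HJB equation that is bounded below is called compatible if its constant equals the average cost of the feedback it generates. It has been asserted that, for nondegenerate diffusions with bounded near-monotone cost, only the optimal solution is compatible. We disprove this in every dimension $d\ge2$ and prove replacements that allow unbounded costs. An integral test on level sets is sufficient for optimality under every near-monotone cost and gives an error bound. Under comparability and regularity conditions on the cost, compatibility does characterize optimality in dimension one, for drifts of critical size, and for bounded monotone drifts with constant noise. For constant noise, bounded cost and $d\ge2$ the threshold is sharp: uniqueness holds if the drift is $O(1/|x|)$, and can fail under the bound $\omega(|x|)/|x|$ for any $\omega\to\infty$.

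## I. Introduction

Under a near-monotone cost, the Hamilton–Jacobi–Bellman (HJB) equation of ergodic control may have many solutions that are bounded below, with different constants [2, Section 3.8.1]. One therefore needs a way to recognize the optimal solution without knowing the optimal cost. Arapostathis [1] proposed a test for bounded costs: compute the average cost of the feedback produced by the solution, and compare it with the constant in the equation. We show that this test can accept solutions that are far from optimal. We then give a test that is valid for all near-monotone costs, and conditions under which the original test is correct.

Consider the controlled diffusion in $\mathbb R^d$
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t ,$$
where $U$ is a non-anticipative control with values in a compact metric space $\mathbb U$. The assumptions on $b$, $\sigma$ and the running cost $c\ge0$ are listed in Section II. Let $\varrho^*$ be the infimum over controls of
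$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tc(X_t,U_t)\,dt .$$
Put $\underline c(x)=\min_uc(x,u)$ and $M^*=\liminf_{|x|\to\infty}\underline c(x)$. The cost is always assumed *near-monotone*, meaning that $\varrho^*<M^*$. It need not be bounded, and no blanket stability is assumed.

With $a=\frac12\sigma\sigma^{\mathsf T}$ and $L^u=a^{ij}\partial_{ij}+b^i(\cdot,u)\partial_i$, the HJB equation is
$$\min_{u\in\mathbb U}\,[L^uV(x)+c(x,u)]=\varrho ,\qquad x\in\mathbb R^d. \tag{1}$$
A *selector* is a measurable map $v:\mathbb R^d\to\mathbb U$ attaining this minimum. For a stable stationary control $w$, we write $\beta(w)$ for its average cost.

### A. Non-uniqueness of compatible pairs

**Definition 1.1.** A *candidate pair* is a solution $(V,\varrho)\in C^2(\mathbb R^d)\times[0,M^*)$ of (1) with $V$ bounded below. It is *optimal* if $\varrho=\varrho^*$. Following [1], it is *compatible* if $\beta(v)=\varrho$ for some selector $v$.

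For any candidate pair, $V$ is inf-compact, every selector is stable, and $\varrho^*\le\beta(v)\le\varrho$ (Lemma 3.1). There is exactly one optimal pair with $V(0)=0$, and it is compatible. Theorem 1.1 of [1] asserts that there is no other normalized compatible pair when $c$ is bounded. Part (a) below shows that this is false.

**Theorem 1.1.** *Let $0<\varepsilon<\varrho<1$, and let $\omega(r)\to\infty$ as $r\to\infty$. In each case below there is a near-monotone model with $a=\mathrm{Id}$, $\mathbb U=[0,1]$, and smooth $b,c$ affine in $u$, which has a compatible pair $(V,\varrho)$ with an a.e. unique selector, although $\varrho^*\le\varepsilon$.*

*(a) $d\ge2$; the cost does not depend on $u$, takes values in $[0,1]$ and equals $1$ for $|x|\ge2$; the drift is bounded; and $|x|\,|b|+|x|^2\|\nabla_xb\|\le\omega(|x|)$ for large $|x|$.*

*(b) $d\ge1$; $|x|\,|b|$ is bounded; and $1\le c(x,u)\le\omega(|x|)$ for large $|x|$.*

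Remark 3.1 identifies the step of [1] that fails.

### B. Verification theorems

Given a candidate pair, set $\Gamma=\nabla V\cdot a\nabla V$. Fix $t_0>V(0)$ such that $\underline c>\varrho$ on $\{V\ge t_0\}$. Let $E$ range over the components of $\mathbb R^d\setminus\{0\}$, of which there is only one unless $d=1$. For $t\ge t_0$ and $T\in(t_0,\infty]$ define
$$\gamma_E(t)=\min_{x\in E,\ V(x)=t}\frac{\underline c(x)-\varrho}{\Gamma(x)}\in(0,\infty],\qquad I(T)=\min_E\int_{t_0}^T\gamma_E(t)\,dt .$$

**Theorem 1.2.** *For every near-monotone cost, every candidate pair and every $T\in(t_0,\infty]$,*
$$0\le\varrho-\varrho^*\le\varrho\,e^{-I(T)} .$$
*In particular, if $I(\infty)=\infty$, then the pair and all its selectors are optimal.*

The quantity $I$ involves only $V$, $\varrho$, $a$ and $\underline c$. When the level sets are regular and connected, the test is the best possible one that ignores the drift.

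**Theorem 1.3.** *Let $d\ge2$, and let $(V,\varrho)$ be a candidate pair whose level sets $\{V=t\}$ are connected and free of critical points for all large $t$. Then $I(\infty)<\infty$ if and only if one action $u_\circ$ can be adjoined to $\mathbb U$ so that $(V,\varrho)$ still solves (1) and some stable control has average cost less than $\varrho$. Here $b(\cdot,u_\circ)$ and $c(\cdot,u_\circ)\ge\underline c$ are locally Lipschitz, and no growth bound is imposed on $b(\cdot,u_\circ)$.*

We next give three hypotheses on the data, each of which restores the conclusion of [1]. Below, $K$ is a constant and $\lambda(x)$ is the least eigenvalue of $a(x)$.

**(H1)** $d=1$ and $c(x,u)\le K(1+\underline c(x))$.

**(H2)** $d\ge2$ and, for all large $|x|$, all $u,u'$ and all $y$ with $|x|/2\le|y|\le2|x|$,
$$a(x)\le K\lambda(x)\,\mathrm{Id},\qquad |x|\,|b(x,u)|\le K\lambda(x),\qquad \frac{c(x,u)}{\lambda(x)}\le K\frac{c(y,u')}{\lambda(y)} .$$

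**(H3)** $\sigma$ is constant, $b$ is bounded, and $(b(x,u)-b(y,u))\cdot(x-y)\le0$ for all $x,y,u$. For some $m\ge0$, $K^{-1}|x|^m\le c(x,u)\le K|x|^m$ for large $|x|$, and $|c(x,u)-c(y,u)|\le K(1+|x|)^m|x-y|$ for $|x-y|\le1$.

Write
$$A_j=\{2^j\le|x|\le2^{j+1}\},\qquad O_j=\operatorname*{osc}_{A_j}V,\qquad F_j=4^j\max_{A_j\times\mathbb U}\frac c\lambda .$$

**Theorem 1.4.** *Assume (H1), (H2) or (H3). Then there is exactly one compatible pair with $V(0)=0$. It has $\varrho=\varrho^*$, and all its selectors are optimal. Moreover, a candidate pair is optimal if and only if*

- *$I(\infty)=\infty$, under (H1);*
- *$\sum_jF_j/O_j=\infty$, the sum being over large $j$, under (H2);*
- *$V$ has polynomial growth, under (H3).*

All three hypotheses allow unbounded costs. For constant $\sigma$ and $b=O(1/|x|)$, (H2) covers every bounded near-monotone cost and every near-monotone cost of order $|x|^m$. The conditions on the dynamics in (H3) hold for $dX=U\,dt+dW$ in any dimension, and no convexity is required.

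Theorem 1.1 shows how little these hypotheses can be relaxed. The constant $K$ cannot be replaced by any function tending to infinity in (H1), or in the drift or cost condition of (H2). Monotonicity in (H3) cannot be replaced by the bound $\|\nabla_xb\|\le\omega(|x|)/|x|^2$ at infinity.

Besides [1], the closest work concerns Hamiltonians that are superlinear in the gradient. There, under suitable conditions on a coercive cost, every solution that is bounded below is optimal [3], [4]. This is no longer so for compact action sets. We borrow from [4, Lemma 2.2] the device of testing an invariant measure with a concave function of $V$. That lemma uses an estimate of the form $\Gamma\le CV\underline c$, which corresponds to the special case $\gamma_E(t)\ge1/(C't)$. The integral $I$ resembles the classical parabolicity tests surveyed in [5].

In total cost problems, the failure of policy improvement to certify optimality is classical [6]. The assertion of [1] has since been used, together with a tightness assumption, in [7]; we do not examine the conclusions of that paper.

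Section II collects the assumptions and the results we quote. The proofs are in Section III. Section IV concerns policy iteration, and Section V states the limits of the results.

## II. Notation, Assumptions and Some Basic Facts

The open ball of radius $r$ about the origin is $B_r$. Its exit time is $\tau_r$, and the hitting time of its closure is $\breve\tau_r$. The letter $C$ denotes constants that may change from line to line.

### A. Assumptions on the data

The functions $b$, $\sigma$ and $c\ge0$ are continuous, and locally Lipschitz in $x$ uniformly in $u$. The matrix $a(x)$ is positive definite for every $x$, and $|b(x,u)|+\|\sigma(x)\|\le C(1+|x|)$. These are the standing assumptions of [1].

### B. Markov controls

A measurable $w:\mathbb R^d\to\mathbb U$ defines a strong Markov diffusion with generator $L^w$ and running cost $c_w(x)=c(x,w(x))$. It is *stable* if this diffusion is positive recurrent. In that case $\mu_w$ denotes the invariant probability measure, and $\beta(w)=\int c_w\,d\mu_w$.

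We use the following standard facts [2, Chapter 2], [8, Chapters 3–4].

If an inf-compact $C^2$ function $\mathcal V$ satisfies $L^w\mathcal V\le-\delta<0$ outside a compact set, then $w$ is stable. This needs no growth bound on the drift, since $\mathcal V$ prevents explosion.

For stable $w$, the measure $\mu_w$ has a positive, locally bounded density, and
$$\int L^wZ\,d\mu_w=0 \tag{2}$$
whenever $Z\in W^{2,p}_{\rm loc}(\mathbb R^d)$, $p>d$, and $\nabla Z$ has compact support.

For stable $w$ and $r>0$, let $\hat\tau$ be the first visit to $\partial B_{2r}$ after $\breve\tau_r$. There is a probability $\pi$ on $\partial B_{2r}$, charging each component, such that $X_0\sim\pi$ implies $X_{\hat\tau}\sim\pi$. Moreover $\mathbb E_\pi\hat\tau<\infty$, and
$$\mathbb E_\pi\int_0^{\hat\tau}\phi(X_t)\,dt=\mathbb E_\pi[\hat\tau]\int\phi\,d\mu_w\qquad(\phi\ge0). \tag{3}$$

Finally, near-monotonicity implies that there is exactly one optimal pair $(V^*,\varrho^*)$ with $V^*(0)=0$. Its selectors $v^*$ are stable and optimal, and $\beta(v^*)=\varrho^*\le\beta(w)$ for all stable $w$ [2, Theorems 3.4.7, 3.6.6 and 3.6.10].

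### C. Elliptic estimates

Let $D$ be a bounded domain and $D'\subset D$ a compact set. Suppose that $L=a^{ij}\partial_{ij}+b^i\partial_i$ has measurable coefficients with $\mathrm{Id}\le a\le K\,\mathrm{Id}$ and $|b|\le K$. The Krylov–Safonov Harnack inequality states that
$$\max_{D'}z\le C\Bigl(\min_{D'}z+\|Lz\|_{L^\infty(D)}\Bigr) \tag{4}$$
for nonnegative $z\in W^{2,d}_{\rm loc}(D)$, with $C=C(D,D',K)$ [9, Theorems 9.20 and 9.22]. We also use the maximum principle, the interior $W^{2,p}$ estimate, and the solvability of the Dirichlet problem for strong solutions [9, Theorems 9.1, 9.11 and 9.15].

## III. Proofs of the Main Results

### A. Two preliminary lemmas

When a candidate pair is given, we add a constant so that $V\ge1$. Since $\varrho<M^*$, we may fix $r_0,\varepsilon_0>0$ with
$$c(x,u)-\varrho\ge\varepsilon_0(1+c(x,u))\qquad(|x|\ge r_0,\ u\in\mathbb U). \tag{5}$$
The radius $r_0$ can be enlarged at will. For a selector $v$ and $r_0\le|x|\le R$, let
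$$h_R(x)=\mathbb E^v_x\bigl[V(X_{\tau_R})\,\mathbf 1\{\tau_R<\breve\tau_{r_0}\}\bigr].$$
This is the strong solution of $L^vh_R=0$ in the annulus, with boundary values $0$ on $\partial B_{r_0}$ and $V$ on $\partial B_R$. Part (b) of the next lemma is essentially [1, Lemma 3.2]; we include a proof.

**Lemma 3.1.** *Let $v$ be a selector of a candidate pair.*

*(a) $V$ is inf-compact, $v$ is stable, and $\varrho^*\le\beta(v)\le\varrho$.*

*(b) If $\beta(v)=\varrho$, then $h_R(x)\to0$ as $R\to\infty$, for every $|x|>r_0$.*

*Proof.* (a) Dynkin's formula and (5) give $\varepsilon_0\mathbb E_x^v\breve\tau_{r_0}\le V(x)$. By affine growth, $\varphi=(1+|x|^2)^{-1}$ satisfies $L^v\varphi\le C\varphi$. Hence
$$\mathbb P^v_x(\breve\tau_{r_0}\le T)\le e^{CT}(1+r_0^2)\varphi(x).$$
Thus $\mathbb E_x^v\breve\tau_{r_0}$, and therefore $V(x)$, tends to infinity with $|x|$. It follows that $v$ is stable. Dynkin's formula also gives $\mathbb E^v_x\int_0^Tc_v\,dt\le\varrho T+V(x)$, so $\beta(v)\le\varrho$ by the ergodic theorem and Fatou's lemma.

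(b) We have
$$V(x)=h_R(x)+\mathbb E^v_x\Bigl[\int_0^{\breve\tau_{r_0}\wedge\tau_R}(c_v-\varrho)\,dt+V(X_{\breve\tau_{r_0}})\mathbf 1\{\breve\tau_{r_0}<\tau_R\}\Bigr].$$
So $h_R$ decreases to a limit $h\ge0$. Let $R\to\infty$, and add Dynkin's formula for the passage from $\partial B_{r_0}$ to $\partial B_{2r_0}$. This gives
$$V(x)=h(x)+\mathbb E_x^v\Bigl[\int_0^{\hat\tau}(c_v-\varrho)\,dt+V(X_{\hat\tau})\Bigr],\qquad x\in\partial B_{2r_0}.$$
Integrating against $\pi$ and using (3), we get $\int h\,d\pi=(\varrho-\beta(v))\mathbb E_\pi\hat\tau=0$. Hence $h$ has a zero in each component of $\{|x|>r_0\}$. Harnack's inequality for $h_R$ completes the proof. ∎

**Lemma 3.2.** *Let $V\in C^2(\mathbb R^d)$ be inf-compact, let $w$ be stable, and put*
$$f=-L^wV,\qquad J(t)=-\int_{\{V\le t\}}f\,d\mu_w .$$
*The image of $\Gamma\mu_w$ under $V$ is $J(t)\,dt$. If $f>0$ on $\{V\ge\alpha\}$, where $\alpha\ge\min V$, then $J$ is positive and decreasing on $[\alpha,\infty)$. If also $\nabla V\neq0$ on $S=\{\alpha\le V\le\alpha'\}$, then the measure $\nu=\Gamma\mu_w/J(V)$ on $S$ satisfies*
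$$\nu\circ V^{-1}=\text{Lebesgue measure on }[\alpha,\alpha'],\qquad \log\frac{J(\alpha)}{J(\alpha')}=\int_S\frac f\Gamma\,d\nu . \tag{6}$$

*Proof.* Given $\phi\in C_c(\mathbb R)$, let $\chi''=\phi$ with $\chi=0$ near $+\infty$. Then $L^w\chi(V)=\phi(V)\Gamma-\chi'(V)f$. By (2) and Fubini's theorem,
$$\int\phi(V)\Gamma\,d\mu_w=\int\chi'(V)f\,d\mu_w=\int\phi(t)J(t)\,dt .$$
This proves the first claim and shows that $J\ge0$ a.e. Since $\mu_w$ has a positive density, $J$ is strictly decreasing on $[\alpha,\infty)$, hence positive there. On $S$ we have $f\le C\Gamma$, so $J$ is Lipschitz on $[\alpha,\alpha']$. Since $-dJ$ is the image of $f\mu_w$, the chain rule for $\log J$ gives (6). ∎

In particular, by monotone convergence,
$$L^wV+c_w=\varrho\quad\Longrightarrow\quad J(\infty)=\varrho-\beta(w). \tag{7}$$

### B. The level-set test

*Proof of Theorem 1.2.* The first inequality is Lemma 3.1(a). Let $0<N<I(T)$. Each $\gamma_E$ is lower semicontinuous, so there is $g_E\in C_c(t_0,T)$ with $0\le g_E\le\gamma_E$ and $\int g_E=N$. Put
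$$k_E(t)=\exp\Bigl(-\int_t^\infty g_E\Bigr),\qquad Z(x)=\int_{t_0}^{V(x)}(1-k_E(t))\,dt\quad(x\in\overline E).$$
We have $k_E'=g_Ek_E$, with $k_E=e^{-N}$ on $(-\infty,t_0]$ and $k_E=1$ beyond the support of $g_E$. Thus $Z\in C^2(\mathbb R^d)$, and $\nabla Z$ has compact support. Since $L^uV\ge\varrho-c$ and $k_E\le1$,
$$L^uZ+c-\varrho\ \ge\ k_E(V)\bigl(c-\varrho-g_E(V)\Gamma\bigr).$$
The right side is nonnegative on $\{V>t_0\}$, and at least $-\varrho e^{-N}$ elsewhere. By (2),
$$\beta(w)\ge\varrho(1-e^{-N})\quad\text{for every stable }w. \tag{8}$$
Take $w=v^*$ and let $N\uparrow I(T)$. ∎

### C. Steering along level sets

By (6) and (7), compatibility depends on *averages* of $f/\Gamma$ over level sets, whereas Theorem 1.2 uses *minima*. A drift tangent to the level sets does not change the equation satisfied by $V$. The next lemma shows that such a drift can move the averages close to either the minima or the maxima.

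**Lemma 3.3.** *Let $d\ge2$, let $D\subset\mathbb R^d$ be open, and let $V\in C^2(D)$. Suppose that $S=\{\alpha\le V\le\alpha'\}$ is compact and free of critical points, and that $\Sigma_t=\{V=t\}$ is nonempty and connected for $t\in[\alpha,\alpha']$. Let $L$ be a nondegenerate diffusion operator with continuous coefficients and $f=-LV>0$ on $S$.*

*For every $\eta>0$ there are $C^1$ vector fields $Y^\pm$, smooth if $V$ is smooth, which are compactly supported in the interior of $S$, satisfy $Y^\pm\cdot\nabla V=0$, and have the following property. Let $\mu$ be a finite measure on $S$ and $J$ a positive nonincreasing function such that (6) holds for $\nu=\Gamma\mu/J(V)$, and such that, for one choice of sign,*
$$\int(L\zeta+Y^\pm\cdot\nabla\zeta)\,d\mu=0\qquad\text{for all }\zeta\in C^2_c(\operatorname{int}S). \tag{9}$$
*Then, for the signs $-$ and $+$ respectively,*
$$\log\frac{J(\alpha)}{J(\alpha')}\le\int_\alpha^{\alpha'}\min_{\Sigma_t}\frac f\Gamma\,dt+\eta,\qquad \log\frac{J(\alpha)}{J(\alpha')}\ge\int_\alpha^{\alpha'}\max_{\Sigma_t}\frac f\Gamma\,dt-\eta .$$

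*Proof.* Put $q=f/\Gamma$. By (6), $J(\alpha)/J(\alpha')\le\exp((\alpha'-\alpha)\max_Sq)$. Multiply $\mu$ and $J$ by a constant so that $J(\alpha)=1$. Then
$$C^{-1}\mu\le\nu\le C\mu,\qquad\mu(S)\le C, \tag{10}$$
where $C$ depends only on $S$, $V$ and $L$.

Fix $\delta>0$ and let
$$\Omega=\Bigl\{x\in S:\ q(x)<\min_{\Sigma_{V(x)}}q+\delta\Bigr\}.$$
This set is relatively open and meets every $\Sigma_t$. Let $\Pi(x)$ be the orthogonal projection onto $\nabla V(x)^\perp$.

Each $\Sigma_t$ is a closed connected $C^2$ manifold. Give it a compatible smooth structure, take a Morse function, and move its finitely many critical points into $\Omega\cap\Sigma_t$ by a diffeomorphism (see [10]). After extension and mollification we obtain $\zeta_t\in C^\infty(\mathbb R^d)$ with $\Pi\nabla\zeta_t\ne0$ on $\Sigma_t\setminus\Omega$.

Since $S\setminus\Omega$ is compact, the same function works at all nearby levels. Hence there are a partition $\alpha=\alpha_0<\dots<\alpha_n=\alpha'$, smooth functions $\zeta_1,\dots,\zeta_n$, and $\kappa>0$ such that
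$$|\Pi\nabla\zeta_j|\ge\kappa\quad\text{on }\{\alpha_{j-1}\le V\le\alpha_j\}\setminus\Omega .$$

Choose $\psi_j\in C_c^\infty(\alpha_{j-1},\alpha_j)$ with $\sum_j\psi_j=1$ on $[\alpha,\alpha']$ outside a set of measure at most $\delta$. Set
$$\zeta=\sum_j\psi_j(V)\zeta_j,\qquad Y^-=N\,\Pi\nabla\zeta=N\sum_j\psi_j(V)\,\Pi\nabla\zeta_j .$$
With this $\zeta$, (9) reads
$$N\int|\Pi\nabla\zeta|^2d\mu=-\int L\zeta\,d\mu .$$
By (10), the right side is bounded independently of $N$ and $\mu$. The exceptional levels have $\nu$-measure at most $\delta$. So for one large $N$, independent of $\mu$, we have $\nu(S\setminus\Omega)\le2\delta$. Therefore
$$\int_Sq\,d\nu\le\int_\alpha^{\alpha'}\min_{\Sigma_t}q\,dt+\delta(\alpha'-\alpha)+2\delta\max_Sq .$$
For small $\delta$ this is the first inequality. The second follows in the same way with $\Omega=\{x:q(x)>\max_{\Sigma_{V(x)}}q-\delta\}$. ∎

*Proof of Theorem 1.3.* The proof of (8) uses no growth bound on the drift and applies to any enlargement as in the statement. So no such enlargement exists when $I(\infty)=\infty$.

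Suppose that $I(\infty)<\infty$. Choose $t_1>t_0+1$ so that all level sets with $t\ge t_1-1$ are regular and connected. On $\{V\ge t_1-1\}$ define
$$\hat b=\Bigl(\min_u[b(\cdot,u)\cdot\nabla V+c(\cdot,u)]-\underline c\Bigr)\frac{\nabla V}{|\nabla V|^2}.$$
This field is locally Lipschitz, and the operator $L$ with drift $\hat b$ satisfies $LV=\varrho-\underline c$. For $n\ge0$, apply Lemma 3.3 on $\{t_1+n\le V\le t_1+n+1\}$ with $\eta=2^{-n}$. Let $Y$ be the sum of the resulting fields $Y^-$.

Fix $u_1\in\mathbb U$ and a smooth $\phi:\mathbb R\to[0,1]$ that vanishes below $t_1-\frac12$ and equals one above $t_1$. Define the new action by
$$(b,c)(\cdot,u_\circ)=\phi(V)\,(\hat b+Y,\underline c)+(1-\phi(V))\,(b,c)(\cdot,u_1).$$
Then $L^{u_\circ}V+c(\cdot,u_\circ)\ge\varrho$, so (1) still holds.

Let $w$ be an original selector on $\{V<t_1\}$, and $u_\circ$ elsewhere. It satisfies $L^wV+c_w=\varrho$ and is therefore stable. Lemmas 3.2 and 3.3 and (7) give
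$$\varrho-\beta(w)=J(\infty)\ge J(t_1)e^{-I(\infty)-2}>0 .\qquad∎$$

### D. The counterexamples

*Proof of Theorem 1.1.* We may assume that $\omega(r)\le r$.

**Step 1: the form of the model.** Put $\delta=(1-\varrho)/2$. Choose smooth radial functions $c_1$ and $g$ such that

- $0\le c_1\le1$, with $c_1=0$ on $B_1$ and $c_1=1$ off $B_2$;
- $0<g\le\delta$ off the origin, with $g=\delta|x|^2$ near $0$ and $g=\delta$ off $B_2$.

Let $c_0\ge c_1$ be a smooth function equal to $c_1$ on $B_2$, and set
$$f_0=c_0-\varrho,\qquad f_1=c_1-\varrho-g .$$
Suppose that $V$ is smooth and inf-compact, equals $\varrho|x|^2/(2d)$ near $0$, and has $x\cdot\nabla V>0$ for $x\ne0$. Given smooth fields $Y_i$ with $Y_i\cdot\nabla V=0$, define
$$b_i=-\frac{f_i+\Delta V}{x\cdot\nabla V}\,x+Y_i,\qquad i=0,1. \tag{11}$$
Near the origin the first term is $0$ for $i=0$ and $(d\delta/\varrho)x$ for $i=1$. So both fields are smooth.

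Take $b=(1-u)b_0+ub_1$ and $c=(1-u)c_0+uc_1$. Then
$$L^uV+c=\varrho+ug .$$
Thus $(V,\varrho)$ solves (1), and $u=0$ is the only minimizer for $x\ne0$. Both constant controls $0$ and $1$ are stable. Let $\mu_i$ be their invariant measures and $J_i$ the functions of Lemma 3.2. Since $f_1\ge-1$, we have $J_1\le1$.

It suffices to arrange the stated bounds on $b$ and $c$, together with
$$J_0(\infty)=0,\qquad\mu_1(B_1^c)\le\varepsilon . \tag{12}$$
Indeed, the first relation gives $\beta(0)=\varrho$ by (7). The second gives $\varrho^*\le\beta(1)\le\varepsilon<1=M^*$.

**Step 2: a radial profile.** For $k\ge1$ fix $N_k=2^k\cdot12e/\varepsilon$. Let $s_1\ge1$ and $s_{k+1}\ge s_k+5$ be numbers to be chosen last, and put $R_k=e^{s_k}$. The function
$$\ell_0(s)=\min_k\bigl[\log N_k+\operatorname{dist}(s,[s_k-1,s_k+3])\bigr]$$
is $1$-Lipschitz and equals $\log N_k$ on $[s_k-1,s_k+3]$.

Let $\ell$ be its convolution with a fixed smooth probability density supported in $[-1,1]$. Then $\ell\ge\max(\ell_0-1,0)$, the derivatives $\ell'$ and $\ell''$ are bounded, and $\ell=\log N_k$ on $[s_k,s_k+2]$.

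Choose a smooth $\Phi$ with $\Phi(r)=\varrho r^2/(2d)$ near $0$, $\Phi'>0$ on $(0,\infty)$, and $\Phi'(r)=re^{\ell(\log r)}$ for $r\ge1$. Then
$$\Phi'(r)=N_kr\ \text{ on }[R_k,4R_k],\qquad\int_1^\infty\frac{dr}{\Phi'(r)}\le e\sum_k\frac6{N_k}=\frac\varepsilon2 . \tag{13}$$
On any annulus $\{r_1<|x|<r_2\}$ with $r_1\ge1$, on which $V=\Phi(|x|)$ and $Y_i=0$, formula (11) and Lemma 3.2 give
$$b_i=-\bigl(f_ie^{-\ell}+d+\ell'\bigr)\frac{x}{|x|^2},\qquad\mu_1(r_1<|x|<r_2)\le\int_{r_1}^{r_2}\frac{dr}{\Phi'(r)} . \tag{14}$$
Here $\ell$ and $\ell'$ are evaluated at $\log|x|$.

Write
$$S_k=\{R_k\le|x|\le4R_k\},\qquad D_{i,k}=\log\frac{J_i(\Phi(R_k))}{J_i(\Phi(4R_k))}.$$

**Step 3: part (b).** Take $V=\Phi(|x|)$, $Y_i=0$, and
$$c_0=c_1+\sum_kN_k\psi(|x|/R_k),$$
where $\psi\in C_c^\infty(1,4)$ takes values in $[0,1]$ and equals one on $[2,3]$. By (6),
$$D_{0,k}=\int_{R_k}^{4R_k}\frac{f_0}{\Phi'}\,dr\ge\log\tfrac32 .$$
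Hence $J_0(\infty)=0$. The other half of (12) follows from (13) and (14). Since $|f_i|e^{-\ell}\le2$, (14) shows that $|x|\,|b|$ is bounded. Finally, choose $R_k$ so that $\omega\ge1+N_k$ on $[R_k,\infty)$.

**Step 4: part (a), on a fixed annulus.** Now take $c_0=c_1$, so that $f_0=2\delta$ and $f_1=\delta$ off $B_2$.

Let $P_k(r)=N_k(r^2-1)/2$. Choose a smooth $Q_k$ on $(0,\infty)$ with $Q_k'>0$, which equals $P_k$ outside a compact subset of $(1,4)$ and has $Q_k'=1$ on $[2,3]$. This is possible because $P_k(4)-P_k(1)>1$.

Let $\phi:S^{d-1}\to[0,1]$ be smooth, equal to one near $e_1$ and to zero near $-e_1$. For $y\ne0$ define
$$\Psi_k(y)=\phi(y/|y|)\,Q_k(|y|)+\bigl(1-\phi(y/|y|)\bigr)P_k(|y|).$$
Its radial derivative is positive. Its level sets in $S=\{1\le|y|\le4\}$ are radial graphs over the sphere, and are connected because $d\ge2$. Evaluating on the rays through $e_1$ and $-e_1$, respectively, we find
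$$\int_0^{P_k(4)}\max_{\Psi_k=t}\frac{2\delta}{|\nabla\Psi_k|^2}\,dt\ge2\delta\int_1^4\frac{dr}{Q_k'}\ge2\delta,$$
$$\int_0^{P_k(4)}\min_{\Psi_k=t}\frac{\delta}{|\nabla\Psi_k|^2}\,dt\le\delta\int_1^4\frac{dr}{P_k'}=\frac{\delta\log4}{N_k}.$$

With the constant values $f_0=2\delta$ and $f_1=\delta$, let
$$b_{i,k}=-\frac{f_i+\Delta\Psi_k}{y\cdot\nabla\Psi_k}\,y .$$
Apply Lemma 3.3 to $\Psi_k$ and $\Delta+b_{i,k}\cdot\nabla$ on $S$. Let $Y_{0,k}$ be the field $Y^+$ for $i=0$ and $\eta=\delta$. Let $Y_{1,k}$ be the field $Y^-$ for $i=1$ and $\eta=\delta\log4/N_k$. None of these objects depends on the radii $R_j$.

**Step 5: part (a), rescaling.** Off $\bigcup_kS_k$, set $V=\Phi(|x|)$ and $Y_i=0$. On $S_k$, set
$$V(x)=\Phi(R_k)+R_k^2\Psi_k(x/R_k),\qquad Y_i(x)=R_k^{-1}Y_{i,k}(x/R_k).$$
By (13) the pieces match smoothly, and $V$ is as required in Step 1. On $S_k$,
$$b_i(x)=R_k^{-1}(b_{i,k}+Y_{i,k})(x/R_k).$$
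Hence $|x|\,|b|+|x|^2\|\nabla_xb\|\le C_k$ there, with $C_k$ independent of the radii. Off $B_2\cup\bigcup_kS_k$ the same quantity is bounded, by (14). Choose $R_k$ so that $\omega\ge C_k$ on $[R_k,\infty)$. The bounds on $b$ follow.

Consider the image of $\mu_i|_{S_k}$ under $x\mapsto x/R_k$, and the function $t\mapsto J_i(\Phi(R_k)+R_k^2t)$. They satisfy (9) on $S$ by (2). They also satisfy (6), because $\Gamma$ and the level variable both scale by $R_k^2$. Lemma 3.3 therefore gives
$$D_{0,k}\ge\delta,\qquad D_{1,k}\le\frac{2\delta\log4}{N_k}.$$
The first bound yields $J_0(\infty)=0$. Since $J_1\le1$, the second yields
$$\delta\,\mu_1(S_k)=J_1(\Phi(R_k))-J_1(\Phi(4R_k))\le D_{1,k}\le2\delta\int_{R_k}^{4R_k}\frac{dr}{\Phi'} .$$
Together with (13) and (14), this gives $\mu_1(B_1^c)\le\varepsilon$. Thus (12) holds. ∎

**Remark 3.1.** The proof in [1] freezes the control outside $B_R$ and considers the normalized discounted values as functions of the discount rate in $[0,1]$. These continuous functions decrease with $R$. Dini's theorem is then invoked to obtain uniform convergence, and from it continuity of the limit. But continuity of the limit is a hypothesis of Dini's theorem.

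In our examples, any stationary $w$ that vanishes outside a ball still has $J(\infty)=0$, since the lower bounds on $D_{0,k}$ use only the coefficients on $S_k$. Hence $\beta(w)=\varrho+\int wg\,d\mu_w\ge\varrho$. Every frozen problem thus has value $\varrho$, while $\varrho^*\le\varepsilon$.

### E. When compatibility implies optimality

We need a version of the level-set test for annuli. For $2^j\ge r_0$, let
$$\Lambda_j=\max_{A_j\times\mathbb U}\frac{4^{-j}\|a\|+2^{-j}|b|}{c}.$$
For these $j$ we have $O_j>0$, by (1) and (5).

**Lemma 3.4.** *A candidate pair with $\sum_j(\Lambda_jO_j)^{-1}=\infty$ is optimal.*

*Proof.* Let $\psi$ be smooth, equal to $1$ on $B_{5/4}$ and to $-1$ off $B_{7/4}$. Let $\chi$ be smooth and convex, with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Put
$$\phi=\frac{V-\min_{A_j}V}{O_j}+2\psi(2^{-j}x).$$
Define $Z=O_j\phi$ on $B_{2^j}$, $Z=O_j\chi(\phi)$ on $A_j$, and $Z=0$ elsewhere. Within $A_j$, we have $\phi\ge2$ near the inner boundary and $\phi\le-1$ near the outer one. So $Z\in C^2_c(\mathbb R^d)$.

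Using $0\le\chi'\le1$, $\chi''\ge0$ and (5), we obtain on all of $\mathbb R^d$
$$L^uZ\ge\varrho-c-C\Lambda_jO_j\,c\,\mathbf 1_{A_j},$$
with $C$ independent of $j$. By (2),
$$\frac{\varrho-\varrho^*}{\Lambda_jO_j}\le C\int_{A_j}c_{v^*}\,d\mu_{v^*}.$$
The right side is summable in $j$, so $\varrho=\varrho^*$. ∎

*Proof of Theorem 1.4.* Optimal pairs are compatible, by Lemma 3.1(a). Under each hypothesis we show that compatibility implies the stated condition, and that this condition implies optimality. The remaining assertions then follow from Section II-B. Whenever compatibility is assumed, $v$ denotes a selector with $\beta(v)=\varrho$.

**Case (H1).** By Theorem 1.2, $I(\infty)=\infty$ implies optimality.

Suppose that the pair is compatible. On $[r_0,\infty)$ let $s$ be the scale function, given by $s(r_0)=0$ and $s'(x)=\exp(-\int_{r_0}^xb(y,v(y))/a(y)\,dy)$. Then
$$(V'/s')'=-\frac{c_v-\varrho}{as'}<0 .$$
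Since $V$ is inf-compact, this forces $V'>0$ on $[r_0,\infty)$. Hence
$$V'(x)=V'(r_0)\,s'(x)\exp\Bigl(-\int_{r_0}^x\frac{c_v-\varrho}{aV'}\,dy\Bigr).$$
If the integral stayed bounded, we would have $V\ge\kappa s$ for some $\kappa>0$. Then $h_R(x)=V(R)s(x)/s(R)\ge\kappa s(x)$, contradicting Lemma 3.1(b). So the integral diverges.

By (H1) and (5), $c_v-\varrho\le C(\underline c-\varrho)$ on $[r_0,\infty)$. The substitution $t=V(y)$ now gives $\int^\infty\gamma_{(0,\infty)}\,dt=\infty$. The negative half-line is treated in the same way.

**Case (H2).** Enlarge $r_0$ so that (H2) holds for $|x|\ge r_0$. Then $\Lambda_j\le C/F_j$, so $\sum F_j/O_j=\infty$ implies optimality by Lemma 3.4.

Suppose that the pair is compatible but that $\epsilon_j=F_j/O_j$ is summable. We reach a contradiction by estimating a set of contact parameters, in the spirit of Aleksandrov's maximum principle.

Apply (4) to $4^j\lambda^{-1}L^v$ in the variable $2^{-j}x$. Annuli are connected, so there is $C_0$, independent of $j$, such that
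$$\max_{A_j}z\le C_0\Bigl(\min_{A_j}z+F_j\Bigr) \tag{15}$$
whenever $2^{j-1}\ge r_0$, and $z\ge0$ and $|L^vz|\le c_v$ on $\{2^{j-1}<|x|<2^{j+2}\}$.

Choose $j_1$ with $2^{j_1-1}\ge r_0$ and $C_0\epsilon_j\le\frac12$ for $j\ge j_1$. For such $j$ we have $C_0F_j\le\frac12\max_{A_j}V$, so (15) gives
$$\max_{A_j}V\le2C_0\min_{A_j}V. \tag{16}$$

For large $n$ write $h=h_{2^n}$. With $p=K+2$, (H2) gives $L^v|x|^p\ge0$ off $B_{r_0}$. Therefore
$$\mathbb P_x^v(\tau_{2^n}<\breve\tau_{r_0})\ge2^{-np}(|x|^p-r_0^p)\ge2^{-p-1}\qquad(x\in A_{n-1}).$$
By (16), it follows that $V\le\kappa_0h$ on $A_{n-1}$, where $\kappa_0=2^{p+2}C_0$.

Fix $x_0$ with $V(x_0)>1+\max_{|x|\le2^{j_1}}V$. Take $n$ so large that $|x_0|<2^n$ and $h(x_0)<1/\kappa_0$. For $\kappa\in[\kappa_0,1/h(x_0)]$, let $M_\kappa$ be the maximum of $V-\kappa h$ over $\{r_0\le|x|\le2^n\}$.

We have $M_\kappa\ge V(x_0)-1$. So the maximum is attained neither in $\overline B_{2^{j_1}}$ nor in $A_{n-1}$, and must be attained in some $A_j$ with $j_1\le j\le n-2$.

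Apply (15) to $z=M_\kappa-V+\kappa h$, whose minimum over this $A_j$ is zero. We obtain $\operatorname{osc}_{A_j}(V-\kappa h)\le C_0F_j$, and hence
$$\Bigl|\kappa\,\frac{\operatorname{osc}_{A_j}h}{O_j}-1\Bigr|\le C_0\epsilon_j .$$
For fixed $j$, the set of $\kappa$ satisfying this inequality has $d\kappa/\kappa$-measure at most
$$\log\frac{1+C_0\epsilon_j}{1-C_0\epsilon_j}\le3C_0\epsilon_j .$$
These sets cover $[\kappa_0,1/h(x_0)]$. Consequently
$$\log\frac1{\kappa_0h_{2^n}(x_0)}\le3C_0\sum_{j\ge j_1}\epsilon_j$$
for all large $n$. This contradicts Lemma 3.1(b).

**Case (H3): compatibility implies polynomial growth.** We use Bernstein's method, with Lemma 3.1(b) supplying the boundary condition at infinity.

For large $|x|$, let $\tau$ be the exit time from the ball of radius $R=|x|/2$ about $x$. Since $a$ and $b$ are bounded,
$$R^2=\mathbb E_x^v|X_\tau-x|^2\le CR\,\mathbb E^v_x\tau .$$
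Also $V(x)\ge\mathbb E_x^v\int_0^\tau(c_v-\varrho)\,dt$. By (5) and $V\ge1$, it follows that
$$V(x)\ge C^{-1}(1+|x|)^{m+1}\quad\text{on }\mathbb R^d. \tag{17}$$
In particular $|L^vV|\le CV(x)$ on the ball of radius $2$ about $x$. Inequality (4), the interior $W^{2,p}$ estimate and Sobolev embedding then give
$$G:=|\nabla V|\le C_1V . \tag{18}$$

The function $\mathcal H=\min_u[b\cdot\nabla V+c]$ is locally Lipschitz, and $a^{ij}\partial_{ij}V=\varrho-\mathcal H$ with $a$ constant. So $V\in W^{3,p}_{\rm loc}$ for all finite $p$.

At a point $x$ with $G(x)>0$, put $e=\nabla V(x)/G(x)$ and $u=v(x)$. For $0<t\le1$,
$$\begin{aligned}\mathcal H(x+te)-\mathcal H(x)\le{}&b(x+te,u)\cdot\bigl(\nabla V(x+te)-\nabla V(x)\bigr)\\&+G(x)\bigl(b(x+te,u)-b(x,u)\bigr)\cdot e+Kt(1+|x|)^m .\end{aligned}$$
The middle term is nonpositive by monotonicity. Since $\nabla G=D^2V\,e$, letting $t\downarrow0$ gives
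$$e\cdot\nabla\mathcal H\le b(x,v(x))\cdot\nabla G+K(1+|x|)^m\quad\text{a.e. on }\{G>0\}.$$
Convexity of the norm gives $a^{ij}\partial_{ij}G\ge-e\cdot\nabla\mathcal H$ there. Hence, by (17),
$$L^vG\ge-C_2V^{m/(m+1)}\quad\text{a.e. on }\{G>0\}.$$

Let $\theta=1-\frac1{3(m+1)}$, so that $3\theta-2=\frac m{m+1}$. Put $z=G-NV^\theta$, with $N$ so large that $z<0$ on $\overline B_{r_0}$. On $\{z>0\}$ we have $L^vV\le0$ and $\Gamma\ge\lambda N^2V^{2\theta}$. Thus, after increasing $N$,
$$L^vz\ge\bigl(\lambda\theta(1-\theta)N^3-C_2\bigr)V^{3\theta-2}\ge0\quad\text{a.e. on }\{z>0\}.$$
By (18), $z\le C_1h_R$ on the boundary of $\{z>0\}\cap B_R$. The maximum principle extends this bound to the interior. Letting $R\to\infty$ and using Lemma 3.1(b), we find $z\le0$ everywhere. So $V^{1-\theta}$ is globally Lipschitz, and $V$ has polynomial growth.

**Case (H3): polynomial growth implies optimality.** We first show that, for some $\kappa>0$,
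$$\min_ub(x,u)\cdot x\le-\kappa|x|\quad\text{for large }|x|. \tag{19}$$
Otherwise there are $x_n$ with $|x_n|\to\infty$, $x_n/|x_n|\to e$, and $\min_ub(x_n,u)\cdot x_n\ge-|x_n|/n$. Monotonicity gives
$$b(y,u)\cdot(x_n-y)\ge b(x_n,u)\cdot(x_n-y).$$
Divide by $|x_n|$ and use the boundedness of $b$. In the limit, $b(y,u)\cdot e\ge0$ for all $y,u$.

Then $e\cdot X_t\ge e\cdot x+e\cdot\sigma W_t$, so $\mathbb E_x^v\breve\tau_{r_0}=\infty$ for any selector $v$ when $e\cdot x>r_0$. This contradicts $\varepsilon_0\mathbb E_x^v\breve\tau_{r_0}\le V(x)$ and proves (19).

Let $u(x)$ attain the minimum in (19). For each $p\ge1$, we have $L^{u(x)}|x|^p\le-\frac\kappa2|x|^{p-1}$ for large $|x|$. Choose $n\ge1$ with $V=o(|x|^n)$. There are $r_1$ and $C_3$ such that, for every $\delta>0$, the function
$$Z_\delta=C_3|x|^{m+1}+\delta|x|^n$$
dominates $V$ on $\partial B_{r_1}$ and satisfies $L^{u(x)}Z_\delta+c(x,u(x))<0$ off $B_{r_1}$.

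The difference $V-Z_\delta$ tends to $-\infty$ at infinity. It has no local maximum in $\{|x|>r_1\}$, since at such a point $L^{u(x)}V+c(x,u(x))<0\le\varrho$, contrary to (1). Thus $V\le Z_\delta$ there.

Letting $\delta\downarrow0$ gives $O_j\le C2^{j(m+1)}$. On the other hand, (H3) gives $\Lambda_j\le C2^{-j(m+1)}$. Lemma 3.4 now shows that the pair is optimal. ∎

## IV. A Remark on the Policy Iteration Algorithm

Policy iteration starts from a stable $v_0$ with $\beta(v_0)<M^*$. At step $k$ it finds a solution $V_k$, bounded below, of $L^{v_k}V_k+c_{v_k}=\beta(v_k)$. It then chooses $v_{k+1}$ to minimize $b\cdot\nabla V_k+c$. Its equilibria are the compatible pairs [1, Section IV].

By Theorem 1.1(a), an equilibrium can have cost arbitrarily close to $1$ while the optimal cost is arbitrarily close to $0$, even for smooth data with $0\le c\le1$. Continuing the iteration through the ordinals, as proposed in [1], does not leave such an equilibrium. Under (H1), (H2) or (H3), the optimal pair is the only equilibrium up to an additive constant. We make no claim about convergence of the iterates.

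The level-set test also bounds the error after finitely many steps. For finite $T$, the proof of (8) needs only an inf-compact $V\in W^{2,p}_{\rm loc}$, $p>d$, and a number $\varrho\in[0,M^*)$ with
$$\min_u[L^uV+c]\ge\varrho\quad\text{a.e. on }\{V<T\}.$$
Each $V_k$ is inf-compact, by the proof of Lemma 3.1(a). So whenever this inequality holds for $V=V_k$,
$$\varrho\,(1-e^{-I(T)})\le\varrho^*\le\beta(v_k),$$
where $I(T)$ is computed from $(V_k,\varrho)$ on the bounded set $\{V_k\le T\}$.

## V. Concluding Remarks

In a fixed model, the test of Theorem 1.2 is in general only sufficient. Some limitation of this kind is unavoidable. In the example of Theorem 1.1(a), delete all actions $u>0$. This leaves $V$, $\varrho$, $a$, $c$ and the closed-loop diffusion unchanged, but makes the pair optimal. Hence, for $d\ge2$, no criterion based only on these objects can be both necessary and sufficient for all near-monotone models.

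Theorem 1.4 gives necessary and sufficient criteria by restricting the data. We do not know whether the boundedness of the drift in (H3) can be relaxed to affine growth.
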